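# The Two-Thirds Threshold for Reconstructing Time-Vertex Graph Signals from Subset Random Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subset random sampling observes a finite time-vertex graph signal (FTVGS) on only some vertices and instants, so whole rows and columns are missing. The decoder proposed for it adds a low-rank penalty to the $\ell_1$ norms of the graph spectrum and the time spectrum. This paper determines when its convex form is exact. We prove recovery and failure conditions in the numbers of vertices, instants and samples. For typical bandlimited signals on graphs with delocalized eigenvectors, they match up to logarithms. An $n\times n$ signal of bounded bandwidth needs about $n^{2/3}$ vertices and instants, and $a$ sensors need about $n^2/a$ samples. For a single tone on a circulant graph we find the exact constant of an all-or-nothing transition. No weights fixed before sampling remove the barrier, whereas weights matched to the sampling mask make polylogarithmically many samples sufficient.

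## I. Introduction

An FTVGS is a matrix whose rows are time series attached to the vertices of a graph. To save sensors, Sheng, Shu, Feng and Hu [1] draw a random set of rows and a random set of columns, and sample only where these cross. They reconstruct by penalizing the rank, the graph spectrum of each column, and the time spectrum of each row.

The two spectral penalties compete. At an unsampled instant, the time penalty favors interpolation, while the graph penalty favors a zero column. At an unsampled vertex their roles are reversed. Neither penalty can be dropped, and neither can be allowed to dominate. This raises a question: *how many vertices, instants and samples does this decoder need to be exact?*

The answer comes from comparing the signal with the matrix that keeps the samples and is zero elsewhere. A column with $a$ samples has a spectrum of $\ell_1$ norm about $\sqrt a$. If $a$ out of $n$ columns are sampled, zero filling therefore costs about $a^{3/2}/n$ times as much as a signal of bounded bandwidth. The decoder must fail when $a\ll n^{2/3}$. Our main work is to prove that this is the only obstruction, up to logarithms in general and with the exact constant for a tone.

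## II. Related Works

When the spectral support is known, as many vertices and instants as the two bandwidths suffice [4]. Matrix completion needs no spectral information, but it needs samples in every row and column [5].

The guarantee in [1] and its journal version [2] completes the sampled submatrix and then appeals to inpainting, assuming low rank, incoherence and bounded differences. These assumptions do not determine the unsampled rows, since every matrix $x\mathbf 1^{\top}$ with $x\in\{1,2\}^N$ satisfies them. We therefore assume spectral sparsity, as the decoder itself does. A related decoder for missing rows and columns appears in [3]. We know of no exact recovery theorem for these programs when rows and columns are both missing.

Oymak et al. [6] showed that under generic measurements, including uniform entry sampling, a sum of norms does no better in order than its best term; see also [7]. Their comparison of a signal with its projection onto the measurements underlies our Theorem 2(a). Subset sampling behaves differently: each term fails alone, and their sum succeeds at a threshold that depends on the shape of the mask. Splitting a dual certificate between norms appears in [8]. Multistage decoders for Kronecker and nested measurements [9], [10] are the closest precedents for Theorem 4.

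Lemma 2 is a version of the golfing scheme [11], [12]. Lemma 3 uses the products of Salem and Zygmund [13] to flatten a spectrum, in the spirit of Kashin representations [14].

## III. Model

Consider a graph with $N$ vertices and $T$ instants. Let $\psi_p$ be a Laplacian eigenbasis, scaled so that $\frac1N\sum_i\overline{\psi_p(i)}\psi_{p'}(i)=\delta_{pp'}$, and put $\mu=\max_{p,i}|\psi_p(i)|^2\ge1$. Let $\phi_q(j)=e^{2\pi\mathrm i qj/T}$. The two spectra of $Y\in\mathbb C^{N\times T}$ are
$$F_{\rm G}^Y(p,j)=\frac1N\sum_i\overline{\psi_p(i)}\,Y(i,j),\qquad F_{\rm T}^Y(i,q)=\frac1T\sum_j\overline{\phi_q(j)}\,Y(i,j).$$
We use $\langle Y,Z\rangle=\frac1{NT}\sum\overline{Y(i,j)}Z(i,j)$, with norm $\|\cdot\|_2$ on matrices, and write $\|\cdot\|_\infty$ for the largest modulus of an entry. The three penalties are
$$\|Y\|_{\rm G}=\frac1T\sum_{p,j}|F^Y_{\rm G}(p,j)|,\qquad \|Y\|_{\rm T}=\frac1N\sum_{i,q}|F^Y_{\rm T}(i,q)|,\qquad \|Y\|_{\rm R}=\frac{\sum_t\sigma_t(Y)}{\sqrt{NT}},$$
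where $\sigma_t$ are the singular values. Their dual norms are $\|Y\|_{\rm G}^\circ=\|F^Y_{\rm G}\|_\infty$, $\|Y\|_{\rm T}^\circ=\|F^Y_{\rm T}\|_\infty$ and $\|Y\|_{\rm R}^\circ=\sigma_1(Y)/\sqrt{NT}$. The index $s$ ranges over $\{\mathrm G,\mathrm T,\mathrm R\}$.

**Assumption 1.** The signal $X$ has rank $r$ and $\|X\|_2=1$. It is a combination of the *tones* $\psi_p\phi_q^{\top}$ with $p\in A$ and $q\in B$, where $A$ and $B$ are unknown sets of sizes $k$ and $l$.

Put $(d_{\rm G},d_{\rm T},d_{\rm R})=(k,l,r)$, and let $X=U\Sigma V^*$ be a thin SVD. Let $E_{\rm G}$ be the matrix with graph spectrum $\operatorname{sgn}F^X_{\rm G}$, and $E_{\rm T}$ the matrix with time spectrum $\operatorname{sgn}F^X_{\rm T}$, where $\operatorname{sgn}0=0$. Let $E_{\rm R}=\sqrt{NT}\,UV^*$.

**Assumption 2.** For some $\nu\ge1$, the rows of $U$ and $V$ have squared norms at most $\nu r/N$ and $\nu r/T$ respectively, and for each $s$,
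$$\|E_s\|_\infty^2\le\nu d_s,\qquad (\|X\|_s^\circ)^2\le\nu/d_s,\qquad \|X\|_\infty^2\le\nu .$$

Assumption 2 extends the usual incoherence conditions [5] to all three penalties. Throughout, $\delta\in(0,1)$, $L=\ln(3NT/\delta)$, and $C$ denotes absolute constants.

## IV. Method

The sampling scheme is that of [1]. Draw independent uniform sets $I$ of $a$ vertices and $J$ of $b$ instants. Then form $S$ by $m\le ab$ independent uniform draws from $I\times J$. Write $\alpha=a/N$, $\beta=b/T$ and $\theta=m/(ab)$. The decoder is
$$\min_Y\ f(Y)=\gamma_{\rm G}\|Y\|_{\rm G}+\gamma_{\rm T}\|Y\|_{\rm T}+\gamma_{\rm R}\|Y\|_{\rm R}\quad\text{subject to }Y=X\text{ on }S.\tag{1}$$
This is the program of [1] with uniform weighting matrices and with the nuclear norm in place of its logarithmic rank surrogate. Theorem 2(b) also covers the original form. All proofs are in the appendices.

The first lemma shows that Assumption 2 is mild.

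**Lemma 1.** *Assumption 1 implies Assumption 2 with $\nu=\mu kl$. If the $k\times l$ coefficient matrix of $X$ is $r^{-1/2}O_1O_2^{\top}$, where $O_1,O_2$ are independent Haar distributed complex matrices with $r$ orthonormal columns, then $\nu=C\mu L^2$ works with probability at least $1-\delta$.*

The second lemma moves a function onto a random set while preserving its projection onto a subspace.

**Lemma 2.** *Let $\mathcal X$ have at most $NT$ points, and let $P$ be an orthogonal projector on $\mathbb C^{\mathcal X}$ with diagonal entries at most $\lambda$. Let $M_x$, $x\in\mathcal X$, be matrices of dimensions at most $NT$ with $\|M_x\|\le1$ and $\|\sum M_xM_x^*\|,\|\sum M_x^*M_x\|\le\sigma^2$. Suppose that $[v]=\|\sum_xv(x)M_x\|$ satisfies $[v-Pv]\le[v]$ for all $v$.*

*Let $\Omega$ contain each point independently with probability $\rho\ge C\max\{\lambda L^2,L/\sigma^2\}$, and fix $w\in\mathbb C^{\mathcal X}$. With probability at least $1-e^{-2L}$, no nonzero vector in the range of $P$ vanishes on $\Omega$, and some $z$ supported on $\Omega$ satisfies*
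$$Pz=Pw,\qquad\|z\|_\infty\le C\|w\|_\infty/\rho,\qquad[z-w]\le C\sigma\|w\|_\infty\sqrt{L/\rho}.$$

Recovery is governed by $\Theta=\min\{\Theta_1,\Theta_2\}$, where
$$\Theta_1=\max\Big\{\frac{ab^2}{kT^2},\frac{a^2b}{lN^2}\Big\},\qquad\Theta_2=\max\Big\{\frac{mb}{kT^2},\frac{ma}{lN^2},\frac{m\min(a,b)}{rNT}\Big\}.$$
Put $\Lambda=C\mu\nu L^2$, with $C$ sufficiently large.

**Theorem 1.** *Let $X$ satisfy Assumptions 1 and 2, and take $\gamma_s=d_s^{-1/2}$. If*
$$a\ge\Lambda k,\qquad b\ge\Lambda l,\qquad\Theta\ge\Lambda,$$
*then $X$ is the unique minimizer of (1) with probability at least $1-\delta$.*

Every decoder needs $a\ge k$ and $b\ge l$. Indeed, if $a<k$, some nonzero $x$ in the graph band vanishes on $I$. Adding $xy^{\top}$, with $y^{\top}$ in the row space of $X$, preserves the samples and the bands and does not raise the rank. The next theorem shows that the condition on $\Theta$ is needed too.

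**Theorem 2.** *(a) Let $X$ satisfy Assumptions 1 and 2, with $a\ge k$ and $b\ge l$. For every set $S$ of at most $m$ entries in an $a\times b$ submatrix, and all $\gamma_s\ge0$ not all zero, every minimizer $\hat X$ of (1) satisfies*
$$\|X-\hat X\|_2\ge1-\nu\sqrt\Theta .$$

*(b) On any graph, replace $f$ by*
$$g(Y)+\tfrac1T\|W_{\rm G}\odot F^Y_{\rm G}\|_1+\tfrac1N\|W_{\rm T}\odot F^Y_{\rm T}\|_1 .$$
*Here $g$ is any nondecreasing function of the singular values, $\odot$ is the entrywise product, and $W_{\rm G},W_{\rm T}\ge0$ are fixed before $I$ and $J$ are drawn. Then some tone is the unique minimizer for its own samples with probability at most $\max\{b\sqrt a/T,\ a\sqrt b/N\}$.*

For a tone, the logarithmic gap between these theorems can be closed. Write $\hat u(p)=\frac1n\sum_iu(i)e^{-2\pi\mathrm ipi/n}$ for a function on $\mathbb Z_n$, and put $\kappa=\sqrt\pi/2$.

**Lemma 3.** *Fix $c>0$ and $0<\kappa'<\kappa$. Let $x_1,\dots,x_a$ be independent uniform points of $\mathbb Z_n$, where $a=\lfloor cn^{2/3}\rfloor$, and let $\omega=\frac na\sum_t\mathbf 1_{\{x_t\}}$. With probability tending to one, $\omega=1+u+v$, where $u$ and $v$ have mean zero and*
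$$\|\hat u\|_\infty\le\frac1{\kappa'\sqrt a},\qquad\|v\|_\infty\le n^{0.3}.$$

Thus the spectrum of $\omega$ can be flattened at the price of a remainder much smaller than its spikes, whose height is of order $n^{1/3}$.

**Theorem 3.** *Let the graph be circulant on $n$ vertices, with the Fourier basis, and let $T=n$. Let $X$ be a tone, $a=b=\lfloor cn^{2/3}\rfloor$ and $S=I\times J$. Fix $\gamma_{\rm G},\gamma_{\rm T}>0$ and $\gamma_{\rm R}\ge0$, and put*
$$c_*=\Big(\frac4\pi\Big)^{1/3}\Big(1+\frac{\gamma_{\rm R}}{\gamma_{\rm G}+\gamma_{\rm T}}\Big)^{2/3}.$$
*If $c>c_*$, then $X$ is the unique minimizer of (1) with probability tending to one. If $c<c_*$, then $\langle X,\hat X\rangle\to0$ in probability, uniformly over minimizers $\hat X$, so $\|X-\hat X\|_2\ge1-o(1)$.*

Theorem 2(b) leaves room for weights that depend on the mask, and these remove the barrier. Let $Y_J$, $Y_{IJ}$ and $Y_S$ denote $Y$ set to zero outside the columns $J$, outside $I\times J$, and outside $S$.

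**Theorem 4.** *Let $X$ satisfy Assumptions 1 and 2, and take $\gamma_s=d_s^{-1/2}$. In each of the following cases, $X$ is the unique minimizer with probability at least $1-\delta$.*

*(a) The term $\|Y\|_{\rm G}$ in (1) is replaced by $\|Y_J\|_{\rm G}/\beta$, and $b\ge\Lambda l$, $m\ge\Lambda kb$.*

*(b) In addition to this replacement, $\|Y\|_{\rm R}$ is replaced by $\|Y_{IJ}\|_{\rm R}/\sqrt{\alpha\beta}$, and the conditions are $a\ge\Lambda k$, $b\ge\Lambda l$, $m\ge\Lambda\nu r^2\max(a,b)$.*

In both cases $N$ and $T$ enter the conditions only through $L$, $\mu$ and $\nu$. Table I compares the decoders.

**Table I.** Requirements up to logarithms, for $N=T=n$, $a=b$ and bounded $k,l,r,\mu$.

| Decoder | Vertices and instants | Samples |
|---|---|---|
| Nuclear norm alone [5] | all $n$ | $n$ |
| Program (1) (Theorems 1, 2) | $a\ge n^{2/3}$ | $n^2/a$ |
| Mask-matched weights (Theorem 4) | polylog $n$ | polylog $n$ |

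## V. Examples

These examples are consequences of the theorems; we report no numerical experiments. Take $N=T=n$, $a=b$ and bounded $\mu$.

*Sensors against samples.* Let $k,l,r$ be bounded, and put $a=n^x$ and $m=n^y$ with $y\le2x$. Program (1) is exact with high probability if $x+y>2$. Its relative error is at least $1-o(1)$ if $x+y<2$. Using fewer sensors therefore requires more samples, until the submatrix is exhausted at $x=2/3$.

*The low-rank term.* For the random signals of Lemma 1 with $k=l$, the conditions are $a^3\gtrsim kn^2$ and $ma\gtrsim rn^2$, up to logarithms. Low rank saves samples but not sensors. For a tone, the penalty even raises the threshold: $c_*\approx1.08$ without it, and $c_*\approx1.42$ with three equal weights.

*Smoothness terms.* The decoder in [2] adds a squared norm of second time differences. For the constant signal, such a term leaves the exact recovery threshold of Theorem 3 unchanged. Above the threshold, the term is nonnegative and vanishes at $X$. Below it, moving from $X$ toward a cheaper feasible point lowers $f$ to first order and costs only second order.

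## VI. Conclusions

Separate graph and time sparsity penalties can restore missing rows and columns exactly, essentially when zero filling costs more than the true signal. This gives a two-thirds threshold that fixed weights cannot improve and mask-matched weights remove. Our positive results use $k,l,r$ to set the weights, and they weaken when the eigenvectors are localized. We have not analyzed iterative reweighting, and the exact threshold constant for general signals remains open.

## Appendix A. Proof of Lemma 1

By Cauchy–Schwarz, the rows of $U$ and $V$ have squared norms at most $\mu k/N$ and $l/T$. Also $\|X\|_\infty^2$ and $\|E_{\rm R}\|_\infty^2$ are at most $\mu kl$, while $\|E_{\rm G}\|_\infty^2\le\mu k^2$ and $\|E_{\rm T}\|_\infty^2\le l^2$. The three squared dual norms of $X$ are at most $l$, $\mu k$ and $1$. Hence $\nu=\mu kl$ works.

In the random model, put $x_i=(\psi_p(i))_{p\in A}$ and $y_j=(\phi_q(j))_{q\in B}$. For fixed $x,y$, the vector $O_1y$ is uniform on a sphere. Hence $|x^{\top}O_1y|^2\le CL\|x\|^2\|y\|^2/k$ except with probability $e^{-4L}$, and the analogous bound holds for $O_2$.

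Summing over coordinate vectors gives $\|O_1^{\top}x_i\|^2\le C\mu rL$ and $\|O_2^{\top}y_j\|^2\le CrL$, which are the bounds on $U$ and $V$. Conditioning on one factor and applying the estimate to the other gives
$$\|X\|_\infty^2\le C\mu L^2,\qquad\|F^X_{\rm G}\|_\infty^2\le CL^2/k,\qquad\|F_{\rm T}^X\|_\infty^2\le C\mu L^2/l .$$
The nonzero singular values of $X$ are equal, so $\|X\|^\circ_{\rm R}=r^{-1/2}$ and $E_{\rm R}=\sqrt r\,X$.

Given $O_2$, each vector $F^X_{\rm G}(A,j)$ is uniform on a sphere, so it is zero or has independent uniform phases. Hoeffding's inequality [17] gives $\|E_{\rm G}\|_\infty^2\le C\mu kL$. The same argument applies to $E_{\rm T}$. A union bound over at most $7NT$ events finishes the proof. ∎

## Appendix B. Proof of Lemma 2

We use two inequalities from [15].

- *Bernstein.* For independent centered $d_1\times d_2$ matrices $Z_x$ of norm at most $R$, with $\|\sum\mathbb EZ_xZ_x^*\|,\|\sum\mathbb EZ_x^*Z_x\|\le v$, we have $\Pr(\|\sum Z_x\|\ge t)\le(d_1+d_2)\exp(-t^2/(2v+2Rt/3))$.
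- *Chernoff.* Consider a sum of independent positive semidefinite $d\times d$ matrices of norm at most $R$. If its mean is $\eta$ times the identity, its least eigenvalue is at least $\eta/2$ except with probability $de^{-\eta/(8R)}$.

Chernoff gives $P\mathbf 1_\Omega P\succeq\rho P/2$, which proves the first assertion.

Put $t_0=\lceil L\rceil$ and $\rho_t=\frac\rho2(2^{-t}+1/t_0)$ for $1\le t\le t_0$. Since $\sum\rho_t\le\rho$, we can couple $\Omega$ to contain independent Bernoulli sets $\Omega_t$ of rates $\rho_t$. Starting from $w_0=w$, define
$$\Delta_t=(\rho_t^{-1}\mathbf 1_{\Omega_t}-1)w_{t-1},\qquad w_t=-P\Delta_t .$$

Condition on $w_{t-1}$. Each entry of $w_t$ is a sum of independent centered terms bounded by $\lambda\|w_{t-1}\|_\infty/\rho_t$. Its variance is at most $\lambda\|w_{t-1}\|_\infty^2/\rho_t$, because $\sum_y|P(x,y)|^2=P(x,x)$. Since $\rho_t\ge\rho/(4L)\ge C\lambda L$, Bernstein gives $\|w_t\|_\infty\le\|w_{t-1}\|_\infty/4$. It also gives
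$$[\Delta_t]\le C\|w_{t-1}\|_\infty\big(\sigma\sqrt{L/\rho_t}+L/\rho_t\big).$$
For large enough constants, all these events hold together with probability at least $1-e^{-2L}$.

Inverting on the range of $P$, set
$$z'=\sum_t\rho_t^{-1}\mathbf 1_{\Omega_t}w_{t-1},\qquad z''=\mathbf 1_\Omega(P\mathbf 1_\Omega P)^{-1}w_{t_0},\qquad z=z'+z''.$$
Then $z'=w+(1-P)\sum_t\Delta_t-w_{t_0}$ and $Pz''=w_{t_0}$. Therefore
$$z-w=(1-P)\Big(\sum_t\Delta_t+z''\Big),$$
and in particular $Pz=Pw$. Moreover,
$$\sum_x|z''(x)|\le2|\mathcal X|\,4^{-t_0}\|w\|_\infty/\rho\le2\|w\|_\infty/\rho .$$
The two bounds on $z$ follow by summing geometric series, using $\rho_t\ge2^{-t-1}\rho$ and $L/\rho\le\sigma\sqrt{L/\rho}$. ∎

## Appendix C. Proof of Theorem 1

**Certificate.** Let $\mathcal M_{\rm G}$ consist of the matrices whose columns lie in the graph band, and $\mathcal M_{\rm T}$ of those whose rows lie in the time band. Let $\mathcal M_{\rm R}$ consist of all matrices $UY_1+Y_2V^*$. Write $H_s^\perp$ for the component of $H$ orthogonal to $\mathcal M_s$. The standard subgradient inequality for the $\ell_1$ and nuclear norms is
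$$\|X+H\|_s\ge\|X\|_s+\operatorname{Re}\langle E_s,H\rangle+\|H_s^\perp\|_s .$$
Suppose that some $Z$ supported on $S$ has the form
$$Z=\sum_s(\gamma_sE_s+D_s),\qquad D_s\perp\mathcal M_s,\qquad\|D_s\|_s^\circ\le\gamma_s/2 .\tag{2}$$
If $H$ vanishes on $S$, then $\langle Z,H\rangle=0$, so
$$f(X+H)-f(X)\ge\tfrac12\sum_s\gamma_s\|H_s^\perp\|_s .$$
It suffices to construct $Z$ and to show that no nonzero $H\in\bigcap_s\mathcal M_s$ vanishes on $S$.

**Coupling.** Take Bernoulli sets $I'$ and $J'$ of rates $\alpha/2$ and $\beta/2$. Pad them uniformly to obtain $I$ and $J$, drawing afresh if they are too large. Independently, *mark* each entry of the matrix with probability $\theta/3$.

A Poisson number of draws from $I\times J$ with mean $m/2$ produces a Bernoulli set of rate $1-e^{-\theta/2}\ge\theta/3$. We can therefore couple so that $I'\subseteq I$, $J'\subseteq J$, and all marked entries of $I\times J$ lie in $S$. This fails with probability at most $e^{-a/6}+e^{-b/6}+e^{-m/6}$.

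**Fourier form of Lemma 2.** Let $P$ project onto the graph band, and let $M_i=\mu^{-1/2}\operatorname{diag}(\overline{\psi_p(i)})_p$. Then $\lambda=\mu k/N$ and $\sigma^2=N/\mu$. If $\rho N\ge C\mu kL^2$, the graph Fourier coefficients of $z-w$ vanish on $A$, and all of them have modulus at most
$$C\|w\|_\infty\sqrt{L/(\rho N)} .\tag{3}$$
The same holds in time, with $T,l,B$ in place of $N,k,A$.

By symmetry between vertices and instants, two cases remain:

1. $mb\ge\Lambda kT^2$.
2. $ab^2\ge\Lambda kT^2$ and $m\min(a,b)\ge\Lambda rNT$.

Put $Z_0=\sum_s\gamma_sE_s$, so that $\|Z_0\|_\infty\le3\sqrt\nu$. We shrink its support in stages and charge each change to a different norm.

**Step 1: instants.** Apply the Fourier form to each row of $Z_0$, with $\Omega=J'$. This gives $Z_1$, supported on the columns $J'$, with $\|Z_1\|_\infty\le C\sqrt\nu/\beta$. The difference $D_{\rm T}=Z_1-Z_0$ is orthogonal to $\mathcal M_{\rm T}$, and
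$$\|D_{\rm T}\|_{\rm T}^\circ\le C\sqrt{\nu L/b}\le\gamma_{\rm T}/2 .$$

**Step 2: vertices.** Apply the Fourier form to each column $j\in J'$ of $Z_1$. In Case 1, let $\Omega$ be the set of $i\in I'$ with $(i,j)$ marked, and put $n_0=m/b$. In Case 2, let $\Omega=I'$ and put $n_0=a$.

In both cases $\Omega$ is independent of $Z_1$, $\rho N\ge n_0/6$, and $n_0\beta^2\ge\Lambda k$. We obtain $Z_2$ such that $D_{\rm G}=Z_2-Z_1$ is orthogonal to $\mathcal M_{\rm G}$. By (3),
$$\|D_{\rm G}\|_{\rm G}^\circ\le\frac C\beta\sqrt{\nu L/n_0}\le\gamma_{\rm G}/2 .\tag{4}$$

In Case 1, $Z=Z_2$ satisfies (2) with $D_{\rm R}=0$. Suppose $H\in\bigcap_s\mathcal M_s$ vanishes on $S$. The first assertion of Lemma 2 shows that its columns in $J'$ vanish, and then that all its rows vanish. This settles Case 1.

**Step 3: entries, in Case 2.** Now $Z_2$ is supported on $I\times J$, is independent of the marks, and satisfies $\|Z_2\|_\infty\le C\sqrt\nu/(\alpha\beta)$.

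Let $U_I$ and $V_J$ be the restrictions of $U$ and $V$ to the sampled indices. Chernoff, applied to $I'$, shows that $U_I^*U_I$ has least eigenvalue at least $\alpha/4$, except with probability $re^{-a/(16\nu r)}$. The projector $P_U$ onto the range of $U_I$ then has diagonal entries at most $4\nu r/a$. Likewise, $P_V$ has diagonal entries at most $4\nu r/b$.

Apply Lemma 2 on $\mathcal X=I\times J$ to $w=Z_2$, with $\Omega$ the marked entries and
$$Pv=v-(1-P_U)v(1-P_V),\qquad M_{(i,j)}=e_ie_j^{\top}.$$
Here $\lambda=8\nu r/\min(a,b)$ and $\sigma^2=\max(a,b)$. The rate condition holds because $m\ge\Lambda r\max(a,b)$.

We obtain $Z$ supported on $S$. The range of $P$ is the restriction of $\mathcal M_{\rm R}$ to $I\times J$, so $D_{\rm R}=Z-Z_2$ is orthogonal to $\mathcal M_{\rm R}$. Moreover,
$$(\|D_{\rm R}\|_{\rm R}^\circ)^2\le\frac{C\|w\|_\infty^2\max(a,b)L}{\theta NT}=C(\alpha\beta\|w\|_\infty)^2\frac{LNT}{m\min(a,b)}.\tag{5}$$
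This is at most $\gamma_{\rm R}^2/4$, so (2) holds. An $H\in\bigcap_s\mathcal M_s$ that vanishes on $S$ vanishes on $I\times J$ by Lemma 2. As before, it then vanishes everywhere.

We used Lemma 2 at most $N+T+1$ times. Together with the coupling and Chernoff events, the failure probability is at most $\delta$. ∎

## Appendix D. Proof of Theorem 2

**(a)** Put $\Gamma=\sum_s\gamma_s\sqrt{d_s}$. Since $|\langle X,Y\rangle|\le\sqrt{\nu/d_s}\,\|Y\|_s$ for each $s$,
$$\Gamma|\langle X,Y\rangle|\le\sqrt\nu\,f(Y).$$

If column $j$ contains $m_j$ samples, Parseval and Cauchy–Schwarz bound the $\ell_1$ norm of its zero-filled spectrum by $\sqrt{\nu m_j}$. Sum over the $b$ columns, argue likewise for rows, and use $\operatorname{rank}X_S\le\min(a,b)$. This gives
$$\|X_S\|_{\rm G}\le\frac{\sqrt{\nu mb}}T,\qquad\|X_S\|_{\rm T}\le\frac{\sqrt{\nu ma}}N,\qquad\|X_S\|_{\rm R}\le\sqrt{\frac{\nu m\min(a,b)}{NT}} .$$
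Thus $f(X_S)\le\Gamma\sqrt{\nu\Theta_2}$.

The matrix $X_{IJ}$ is also feasible and obeys the first two bounds with $m=ab$. Its rank is at most $r$, so $\|X_{IJ}\|_{\rm R}\le\sqrt{\nu r\alpha\beta}$. Since $a\ge k$ and $b\ge l$, both $\alpha^2$ and $\beta^2$ are at most $\Theta_1$. Hence $f(X_{IJ})\le\Gamma\sqrt{\nu\Theta_1}$.

It follows that $|\langle X,\hat X\rangle|\le\nu\sqrt\Theta$. Finally, $\|X-\hat X\|_2\ge|1-\langle X,\hat X\rangle|$.

**(b)** Choose $p$ to maximize $w_p=\frac1T\sum_jW_{\rm G}(p,j)$. Then choose $q$ to maximize $w'_q=\frac1N\sum_i|\psi_p(i)|W_{\rm T}(i,q)$. The two spectral terms at $X=\psi_p\phi_q^{\top}$ equal $w_p$ and $w'_q$.

The spectrum of $\mathbf 1_I\psi_p$ has $\ell_1$ norm at most $(\sum_{i\in I}|\psi_p(i)|^2)^{1/2}$, whose mean is at most $\sqrt a$. Averaging first over $J$, the graph term at $X_{IJ}$ has mean at most $\beta\sqrt a\,w_p$. Similarly, the time term has mean at most $\alpha\sqrt b\,w'_q$. Also $g(X_{IJ})\le g(X)$, since restriction does not increase singular values.

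Markov's inequality proves the claim when $w_p+w'_q>0$. Otherwise $X_{IJ}$ is no worse than $X$, and it differs from $X$ unless $b=T$, in which case the bound is trivial. ∎

## Appendix E. Proof of Lemma 3

Let $\mathcal P=\{p:2p\ne0\}$, $\chi_t(p)=e^{-2\pi\mathrm ipx_t/n}$, and $S_p=a^{-1/2}\sum_t\chi_t(p)=\sqrt a\,\hat\omega(p)$. By Hoeffding's inequality, $\max_{p\ne0}|\hat\omega(p)|\to0$ in probability. Let $G$ be a standard complex Gaussian, so that $\mathbb E|G|=\kappa$.

**A smooth sign function.** Convolve $\mathbf 1_{|z|\le R}\,z/|z|$ with a radial probability density whose Fourier transform has compact support. The result $h$ satisfies $|h|\le1$ and $h(e^{\mathrm i\vartheta}z)=e^{\mathrm i\vartheta}h(z)$. It can be written as
$$h(z)=\int e^{\mathrm i\operatorname{Re}(\bar\zeta z)}\,d\eta(\zeta)$$
with $\eta$ a finite complex measure of compact support. Take $R$ large and the density concentrated enough that $\kappa_h=\mathbb E[\bar Gh(G)]$ has modulus greater than $\kappa'$. Constants below may depend on $h$ and $c$.

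**Products.** For $p\in\mathcal P$ and $\zeta$ in the support of $\eta$, put
$$\xi_t(p)=\mathrm i\,a^{-1/2}\operatorname{Re}(\bar\zeta\chi_t(p)),\qquad\Pi_t(p)=\prod_{t'\le t}(1+\xi_{t'}(p)).$$
Then $|\Pi_t(p)|\le e^{|\zeta|^2/2}$. Expanding the logarithm gives
$$\log\Pi_a(p)=\mathrm i\operatorname{Re}(\bar\zeta S_p)+\tfrac14|\zeta|^2+\tfrac14\operatorname{Re}\big(\bar\zeta^2\hat\omega(2p)\big)+O(a^{-1/2}).$$
Hence, uniformly on $\mathcal P$ and in probability,
$$y(p):=\int e^{-|\zeta|^2/4}\,\Pi_a(p)\,d\eta(\zeta)=h(S_p)+o(1).$$

On the other hand, telescoping gives
$$\Pi_a(p)=1+\mathrm i\operatorname{Re}(\bar\zeta S_p)+Q_\zeta(p),\qquad Q_\zeta(p)=\sum_t\xi_t(p)\big(\Pi_{t-1}(p)-1\big).$$
Since $e^{-|\zeta|^2/4}=\mathbb Ee^{\mathrm i\operatorname{Re}(\bar\zeta G)}$, the first two terms contribute
$$\mathbb Eh(G)+S_p\,\mathbb E\,\partial h(G)+\bar S_p\,\mathbb E\,\bar\partial h(G)$$
to $y(p)$. Gaussian integration by parts gives $\mathbb E\,\partial h(G)=\kappa_h$ and $\mathbb E\,\bar\partial h(G)=\mathbb E[Gh(G)]$. Rotation symmetry makes $\mathbb Eh(G)$ and $\mathbb E[Gh(G)]$ vanish. Therefore
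$$y(p)=\kappa_hS_p+Q(p),\qquad Q(p)=\int e^{-|\zeta|^2/4}Q_\zeta(p)\,d\eta(\zeta).$$

Define $\hat u(p)=y(p)/(\kappa_h\sqrt a)$ on $\mathcal P$ and $\hat u(p)=0$ elsewhere, and put $v=\omega-1-u$. Both functions have mean zero, and $u$ obeys the required bound with probability tending to one. Apart from a possible term of frequency $n/2$ and modulus at most one,
$$v(i)=-\frac1{\kappa_h\sqrt a}\sum_{p\in\mathcal P}Q(p)e^{2\pi\mathrm ipi/n}.\tag{6}$$

**The remainder.** For martingale differences $d_t$, Burkholder's inequality [16] states that
$$\Big\|\sum d_t\Big\|_{L^8}\le C\Big\|\Big(\sum\mathbb E_{t-1}|d_t|^2\Big)^{1/2}\Big\|_{L^8}+C\Big(\sum\|d_t\|_{L^8}^8\Big)^{1/8}.$$
We apply it twice. Fix coefficients $|c_p|\le1$, $p\in\mathcal P$.

First take $d_t=\sum_pc_p\xi_t(p)\Pi_{t-1}(p)$. Orthogonality of the characters gives $\mathbb E_{t-1}|d_t|^2\le Cn/a$, and trivially $|d_t|\le Cn/\sqrt a$. Thus, for every $t$,
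$$\Big\|\sum_pc_p(\Pi_t(p)-1)\Big\|_{L^8}\le C\big(\sqrt n+na^{-3/8}\big)\le Cn^{3/4}.\tag{7}$$

Next take $d_t=\sum_pc_p\xi_t(p)(\Pi_{t-1}(p)-1)$, whose conditional variance is again at most $Cn/a$. Conditioning on $x_t$ and applying (7) gives $\|d_t\|_{L^8}\le Cn^{3/4}/\sqrt a$. Therefore
$$\Big\|\sum_pc_pQ_\zeta(p)\Big\|_{L^8}\le C\big(\sqrt n+n^{3/4}a^{-3/8}\big)\le C\sqrt n .$$

By Minkowski's inequality the same bound holds for $Q$. Markov's inequality and a union bound over $i$ show that the sum in (6) is at most $n^{0.63}$ for all $i$, with probability $1-O(n^{-0.04})$. Hence $\|v\|_\infty\le1+Cn^{0.63-1/3}\le n^{0.3}$ for large $n$. ∎

## Appendix F. Proof of Theorem 3

Entrywise multiplication by $\bar X$ preserves all three norms, so assume $X\equiv1$. Put
$$\Gamma=f(X)=\gamma_{\rm G}+\gamma_{\rm T}+\gamma_{\rm R},\qquad K=(\gamma_{\rm G}+\gamma_{\rm T})\kappa c^{3/2}.$$
Then $c>c_*$ exactly when $K>\Gamma$.

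**A lower bound on feasible points.** Couple the points of Lemma 3 to lie in $I$, and put $\omega'=\frac nb\mathbf 1_J$. Hoeffding's inequality, which also holds without replacement [17], bounds the coefficients of $\omega$ and $\omega'$ at nonzero frequencies by $O(\sqrt{\log n/a})$ with probability tending to one. In particular, $\|\hat v\|_\infty\to0$. Decompose
$$\omega\otimes\omega'-1=\big[u\otimes\omega'+v\otimes1\big]+\big[(1+v)\otimes(\omega'-1)\big].$$

The first bracket has zero column means, and its dual graph norm is at most $1/(\kappa'c^{3/2})+o(1)$. The second has zero row means, and its dual time norm is $O(n^{0.3-1/3}\sqrt{\log n})=o(1)$.

For feasible $Y$, put $\tau=\langle1,Y\rangle$. Let $Y_{\rm G}^\perp$ and $Y_{\rm T}^\perp$ be $Y$ with its column means and its row means removed, respectively. Since $\langle\omega\otimes\omega',Y\rangle=1$,
$$|1-\tau|\le\Big(\frac1{\kappa'c^{3/2}}+o(1)\Big)\|Y_{\rm G}^\perp\|_{\rm G}+o(1)\,\|Y_{\rm T}^\perp\|_{\rm T}.$$
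The same inequality holds with the roles exchanged. Multiply the two by $\gamma_{\rm G}$ and $\gamma_{\rm T}$ and add. For every fixed $0<K'<K$, with probability tending to one, all feasible $Y$ then satisfy
$$R(Y):=\gamma_{\rm G}\|Y_{\rm G}^\perp\|_{\rm G}+\gamma_{\rm T}\|Y_{\rm T}^\perp\|_{\rm T}\ge K'|1-\tau|.\tag{8}$$
Separating the zero frequencies and using $\|Y\|_{\rm R}\ge|\tau|$, we also have $f(Y)\ge\Gamma|\tau|+R(Y)$.

**Above the threshold.** Choose $K'\in(\Gamma,K)$. By (8), $f(Y)\ge\Gamma+(1-\Gamma/K')R(Y)$. A minimizer thus has $R(Y)=0$, so it is constant and equals $X$.

**Below the threshold.** We first show that $f(X_{IJ})\to K$ in probability.

If $2p$, $2p'$ and $p\pm p'$ are nonzero, then $(\chi_t(p),\chi_t(p'))$ has the mean and real covariance of two independent standard complex Gaussians. The summands are bounded, so the central limit theorem holds uniformly over these pairs, with bounded fourth moments. Hence $\frac1n\sum_p|S_p|$ has mean tending to $\kappa$ and variance tending to zero. The two possible frequencies outside $\mathcal P$ contribute at most $2\sqrt a/n$.

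Replace $\omega$ by $\frac na\mathbf 1_I$. By Parseval, the mean square change in $S_p$ over $p$ equals $1/a$ times the number of ordered pairs $t\ne t'$ with $x_t=x_{t'}$. This has expectation at most $a/n\to0$. Consequently,
$$\|X_{IJ}\|_{\rm G}=\frac{b\sqrt a}n\big(\kappa+o(1)\big)\to\kappa c^{3/2}.$$
The time norm has the same limit, and $\|X_{IJ}\|_{\rm R}=a/n\to0$. So $f(X_{IJ})\to K$.

By (8), every minimizer therefore satisfies $K'+(\Gamma-K')|\tau|\le K+o(1)$. Since $K<\Gamma$ and $K'<K$ is arbitrary, $\tau\to0$. ∎

## Appendix G. Proof of Theorem 4

We follow Appendix C, adding each sign matrix only once the certificate is supported where the corresponding penalty acts. The subgradient inequality for $\|Y_J\|_{\rm G}$ has sign matrix $(E_{\rm G})_J$ and remainder $\|(H_J)_{\rm G}^\perp\|_{\rm G}$. Its weight is now $\gamma_{\rm G}/\beta$.

**(a)** Run Step 1 on $\gamma_{\rm T}E_{\rm T}+\gamma_{\rm R}E_{\rm R}$, and add $\gamma_{\rm G}(E_{\rm G})_J/\beta$ to the result. The sum is supported on the columns $J$, and its entries are at most $C\sqrt\nu/\beta$.

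Run Step 2, Case 1, on all columns in $J$. The first inequality in (4) gives $\|D_{\rm G}\|_{\rm G}^\circ\le\gamma_{\rm G}/(2\beta)$, because $n_0=m/b\ge\Lambda k$. Since $D_{\rm G}$ is supported on the columns $J$, the certificate argument applies. Any minimizer $X+H$ has $H\in\mathcal M_{\rm T}$ and $H_J\in\mathcal M_{\rm G}$, so $H=0$ as before.

**(b)** Run Step 1 on $\gamma_{\rm T}E_{\rm T}$, add the graph term as in (a), and run Step 2 with $\Omega=I'$. The same bound on $D_{\rm G}$ holds because $a\ge\Lambda k$.

On the event in Step 3, the submatrix $X(I,J)$ has rank $r$, with singular spaces given by $P_U$ and $P_V$. The sign matrix $E'$ of $X_{IJ}$ therefore satisfies $\|E'\|_\infty\le4\nu r/\sqrt{\alpha\beta}$. Its weight is $\gamma'=(r\alpha\beta)^{-1/2}$.

Run Step 3 on $w=Z_2+\gamma'E'$, for which $\alpha\beta\|w\|_\infty\le C\nu\sqrt r$. By (5) and $m\ge\Lambda\nu r^2\max(a,b)$, we get $\|D_{\rm R}\|_{\rm R}^\circ\le\gamma'/2$.

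For any minimizer $X+H$, the submatrix $H(I,J)$ then lies in the range of $P$, while $H_J\in\mathcal M_{\rm G}$ and $H\in\mathcal M_{\rm T}$. Lemma 2 shows in turn that $H$ vanishes on $I\times J$, on the columns $J$, and everywhere. ∎
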